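# Exact Cutting Planes for Mixed Integer Linear Programming from the Least Significant Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gomory's cuts do not solve every Mixed Integer Linear Program in finitely many steps. Distributed cutting plane algorithms therefore assume an integer optimal cost or settle for an approximation. We show that the obstruction disappears after a change of variables that does not depend on the data, so that each agent can perform it on its own. With $p$ integer variables, it suffices to write the $\lceil\log_2(p+1)\rceil$ least significant bits of each as binary variables. Finitely many rounds of Gomory (split) cuts then give the mixed integer hull of every polytope, whatever its size and for arbitrary real data. With $O(\log p)$ bits per variable, optimality in any rational problem, bounded or not, has a proof by such cuts that stores $O(p\log p)$ of them at a time and has polynomial length for fixed $p$. Finally, we prove that the construction is optimal. Among all data-independent convex reformulations, the least number of integer variables that makes the cuts exact is $p\log_2p+O(p)$.

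## I. Introduction

Mixed Integer Linear Programming (MILP) is a standard modeling tool in control, for instance for hybrid systems [3]. When the constraints are spread over a network, cutting planes are attractive because an agent can summarize what it knows in a few valid inequalities. Testa, Rucco and Notarstefano [1] used this idea to obtain a peer-to-peer version of Gomory's algorithm [4]. Like Gomory's, their algorithm is finite if the optimal cost is known to be an integer. For general costs, the extension in [2] returns an $\epsilon$-suboptimal point. Here we ask whether cuts of Gomory's type can be made exact on all problems by a reformulation that is fixed before any data are seen.

Earlier work falls into two groups: results on the finite convergence of cutting planes, and reformulations that restore it.

The first group shows that the difficulty is not specific to networks. Gomory's mixed integer cuts, taken from arbitrary combinations of rows, are equivalent to split cuts [6]. Cook, Kannan and Schrijver [5] gave a problem with two integer variables and one continuous variable that no finite sequence of split cuts solves. Split cuts do converge in the limit [7], [8], and the cases of finite convergence are characterized in [9], [10]. Exact methods need much stronger disjunctions: the number of terms [11], or of simultaneous splits [12], must grow exponentially with the number $p$ of integer variables. For pure integer problems, Bhardwaj and Narayanan recently obtained split proofs of polynomial length in fixed dimension [13] and a polynomial bound on the split rank [14]. By [5], neither statement holds in the mixed case.

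The second group contains two classical remedies. For rational data, one can scale the cost until its optimal value is an integer and then declare it an integer variable. The factor depends on the data of all the agents. Alternatively, if each integer variable takes at most $M$ values, one can expand it in base two and use the sequential convexification theorem of Balas [15]. Such binary formulations are studied in [16], [17]. They use about $p\log_2M$ variables and are not available for unbounded variables.

Our contribution is to determine how many integer variables a data-independent remedy needs.

1. Exposing the $\lceil\log_2(p+1)\rceil$ least significant bits of each integer variable makes split cuts exact on every polytope (Theorem IV.2).
2. With $O(\log p)$ bits per variable, the same holds for unbounded rational polyhedra. The derivations use two inequalities per cut, store $O(p\log p)$ cuts, and have polynomial length for fixed $p$ (Theorem V.4).
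3. If the variables take $M\le\infty$ values, the smallest exact reformulation has $p\log_2\min\{M,p\}+O(p)$ integer variables (Theorem VI.3). The lower bound allows general integer variables, any number of continuous variables, and arbitrary convex constraints.

Thus full binary expansion is essentially optimal for $M\le p$, and beyond that range the higher bits are unnecessary.

Several ingredients come from earlier work. Dadush, Eisenbrand and Rothvoss [18] use residues modulo a number of order $p$, together with averaging, to reduce exact integer programming to approximate integer programming. The nested flat sections of Section V follow Lenstra [19]. Our lower bound starts from the height argument of [5] and from the parity argument used for mixed integer representability in [20]. To our knowledge, no reformulation of size depending on $p$ alone was known to make split cuts exact.

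The results concern what the cuts can prove. We use general split directions, whereas [1] uses coordinate directions, and we do not claim that the cut selection rule of [1] finds our derivations.

Section II introduces the problem and the admissible reformulations, and Section III recalls split cuts. Section IV proves exactness, Section V constructs short derivations, and Section VI proves the lower bound. Proofs of known auxiliary facts are in the Appendix.

## II. Problem set-up

We study the MILP
$$
\min\ c^\top z\quad\text{subj. to}\quad a_i^\top z\le b_i,\ \ i=1,\dots,n,\qquad z=(x,y)\in\mathbb Z^{p}\times\mathbb R^{d_R}. \tag{1}
$$

*Notation.* The polyhedron defined by the inequalities is $P$, and $S=P\cap(\mathbb Z^p\times\mathbb R^{d_R})$. A polytope is a bounded polyhedron, possibly with irrational data. If $P$ is a polytope, then so is $\operatorname{conv}(S)$, because $S$ is a finite union of polytopes. A family of integer vectors is *primitive* if it extends to a basis of $\mathbb Z^p$. A *unimodular change of coordinates* is an affine map that permutes $\mathbb Z^p$. It also permutes $\frac1K\mathbb Z^p$ for every positive integer $K$. A *linear form* has no constant term.

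In the set-up of [1], agent $i$ knows only the $i$-th constraint. A reformulation that the agents adopt without communication can thus act only on the integrality requirement. For $2\le M<\infty$ let $X_M=\{0,\dots,M-1\}^p$, and let $X_\infty=\mathbb Z^p$.

**Definition II.1 (Encoding).** An encoding of $X_M$ with $N$ integer variables is a convex set $E$ of triples $(x,u,v)$, with $u\in\mathbb R^N$ and $v$ of any finite dimension, such that
$$
X_M=\{x:\ (x,u,v)\in E\text{ for some }u\in\mathbb Z^N\text{ and some }v\}.
$$

Suppose that the projection of $P$ on $x$ lies in $\operatorname{conv}(X_M)$. Then (1) is equivalent to minimizing $c^\top z$ over the points with $u\in\mathbb Z^N$ of
$$
Q=\{(x,y,u,v):\ (x,y)\in P,\ (x,u,v)\in E\}. \tag{2}
$$
Only $u$ is declared integer. A coordinate of $x$ that is to keep this status is copied into $u$ and counted in $N$.

## III. Split Cuts in Mixed Integer Linear Programming

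### A. Split closure and exact encodings

Let $C$ be a convex set, and let $u$ be its vector of integer variables. An affine function $\varphi(u)$ with integer coefficients and integer constant term defines the *split disjunction* $\{\varphi\le0\}\cup\{\varphi\ge1\}$. A *split cut* is a linear inequality that holds at all points of $C$ in this union. The *split closure* is
$$
\operatorname{SC}(C)=\bigcap_\varphi\operatorname{conv}\big(C\cap(\{\varphi\le0\}\cup\{\varphi\ge1\})\big).
$$
An inequality has *rank at most $k$* on $C$ if it holds on the $k$-th iterate $\operatorname{SC}^k(C)$.

**Definition III.1 (Exact encoding).** An encoding of $X_M$ is exact if, for every $d_R$ and every polytope $P$ whose projection on $x$ lies in $\operatorname{conv}(X_M)$, the projection of $\operatorname{SC}^k(Q)$ on $z$ equals $\operatorname{conv}(S)$ for some finite $k$.

Consider any distributed algorithm whose agents exchange inequalities and add split cuts. After finitely many steps, the relaxation held by each agent contains some $\operatorname{SC}^k(Q)$. Exactness is therefore necessary for these relaxations to solve every problem in finite time, whatever the memory and the network.

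### B. Known facts

We use two standard lemmas. Parts i) and ii) of the first go back to [7] and [15], respectively.

**Lemma III.2.** Let $C$ be compact and convex.

i) A linear inequality that holds strictly at all points of $C$ with integer $u$ has finite rank on $C$.

ii) Let $s$ consist of $\nu$ of the integer variables, with $0\le s\le1$ on $C$. An inequality of rank at most $k$ on each set $C\cap\{s=\bar s\}$, $\bar s\in\{0,1\}^\nu$, has rank at most $k+\nu$ on $C$.

**Lemma III.3 (Flatness).** Let $U\subset\mathbb R^j$ be a nonempty rational polyhedron without integer points. There is a primitive $\pi\in\mathbb Z^j$ such that $\pi^\top x$ varies by at most $j^{5/2}$ on $U$. If $U$ is generated by points and rays of encoding length at most $L$, then $\pi$ can be chosen with encoding length polynomial in $j$ and $L$.

## IV. The Residue Encoding

### A. Encoding description

Let $K=2^\kappa$. The *residue encoding* $E_K$ of $\mathbb Z^p$ is
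$$
x=Kw+\sum_{j=0}^{\kappa-1}2^js^{(j)},\qquad s^{(j)}\in[0,1]^p, \tag{3}
$$
with integer variables $u=(w,s)$. It has $N=p(\kappa+1)$ integer variables, of which $p\kappa$ are binary. Each agent simply substitutes (3) into its own constraint.

Write an inequality valid for $S$ as $f(z)\ge0$, with $f$ affine. Fixing $s$ at a binary vector fixes the residue $r$ of $x$ modulo $K$. The corresponding face of $Q$ is a copy $R$ of $P$, in the coordinates $w=(x-r)/K$ and $y$. Cuts on this face use the integrality of $w$. But $f\ge0$ holds for *all* integer $x$, so that
$$
f(w,y)\ge0\quad\text{whenever }(w,y)\in R\text{ and }w\in\tfrac1K\mathbb Z^p. \tag{4}
$$
The analysis rests on this gap between the two lattices.

### B. Encoding Analysis

**Lemma IV.1 (One residue class).** Let $R$ be a polytope, let $K\ge p+1$, and assume (4). Then $f\ge0$ has finite rank on $R$ with respect to the integer variables $w$.

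*Proof.* Let $W$ be the finite set of $w\in\mathbb Z^p$ for which $f(w,y)=0$ at some point $(w,y)\in R$. If $W$ is empty, Lemma III.2 i) applies. Otherwise let $A$ be the affine hull of $W$.

We first show that $f\ge0$ at every point of $R$ with $w\in A$. Choose a simplex $T$ with vertices in $W$ and affine hull $A$. By convexity, above each point of $T$ there is a point of $R$ with $f=0$. Since $T$ has at most $p+1\le K$ vertices, we can give them positive weights that are multiples of $1/K$ and sum to one. The weighted average $\bar w$ lies in $\frac1K\mathbb Z^p$ and in the relative interior of $T$.

Suppose that $(w',y')\in R$ has $w'\in A$ and $f(w',y')<0$. For small $\varepsilon>0$ we have $\bar w=\varepsilon w'+(1-\varepsilon)w''$ with $w''\in T$. Hence some point of $R$ above $\bar w$ has $f<0$, contrary to (4).

After a unimodular change of coordinates, $A=\{\hat w=0\}$, where $\hat w=(w_1,\dots,w_k)$. If $k=0$ we are done. Otherwise, LP duality gives $G\in\mathbb R^k$ such that
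$$
f\ge G^\top\hat w\quad\text{on }R. \tag{5}
$$
The polytope $R$ has finitely many integer fibers, and $f$ has a positive minimum on each one with $\hat w\ne0$. So there is $\eta>0$ such that $f\ge2\eta\|\hat w\|_1$ at all points of $R$ with integer $w$.

Let $\Pi\subset\mathbb Z^k$ be the vertex set of a unit cube containing $G/\eta$, and let $b=\max_{\pi\in\Pi}\|\pi\|_\infty\ge1$. Applying Lemma III.2 i) to finitely many linear inequalities, we find $j$ such that
$$
f\ge2\eta\|\hat w\|_1-\eta/b\quad\text{on }\operatorname{SC}^j(R). \tag{6}
$$
We claim that, for each $\pi\in\Pi$,
$$
f\ge(G-\eta\pi)^\top\hat w\quad\text{on }\operatorname{SC}^{j+1}(R). \tag{7}
$$
At points of $\operatorname{SC}^j(R)$ with $\pi^\top\hat w\ge0$, the inequality follows from (5). At those with $\pi^\top\hat w\le-1$ we have $\|\hat w\|_1\ge1/b$. Then (6) gives $f\ge\eta\|\hat w\|_1$, which suffices because $\|G-\eta\pi\|_\infty\le\eta$. This proves the claim.

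Finally, $G$ is a convex combination of the points $\eta\pi$. The same combination of the inequalities (7) is $f\ge0$. ∎

**Theorem IV.2 (Exactness).** If $K=2^\kappa\ge p+1$, then $E_K$ is exact.

*Proof.* The set $\operatorname{conv}(S)$ is described by finitely many inequalities, or by $-1\ge0$ if it is empty. By Lemma IV.1, each has finite rank on each of the $K^p$ faces of $Q$ on which $s$ is binary. By Lemma III.2 ii), each has finite rank on $Q$. Conversely, split cuts remove no point with integer $u$, so the projection of every $\operatorname{SC}^k(Q)$ contains $\operatorname{conv}(S)$. ∎

## V. Short Derivations with Limited Memory

The proof above uses compactness and gives no bound on the number of cuts. A larger modulus allows an explicit construction. Throughout this section,
$$
\delta=\frac1{32p},\qquad K=2^\kappa\ge32\,p^{7/2}.
$$
A *derivation* is a sequence of split cuts, each obtained from only two inequalities. Each of the two is either an earlier cut or valid for the initial polyhedron.

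### A. Construction of the base inequalities

We first reduce a residue class to at most $2p+1$ inequalities.

**Lemma V.1.** Let $R$ be a nonempty rational polyhedron, and let $f$ be a rational affine function that is bounded below on $R$ and satisfies (4). After a unimodular change of $w$, there are $k\le p$, numbers $g_1\ge\dots\ge g_k>0$ and $\beta_1,\dots,\beta_k$, and linear forms $\ell_j^\pm$ and $\ell_0$, such that the following hold on $R$:
$$
f\ge g_j\Big(\pm\frac{w_j-\beta_j}{2\delta}-\frac32\Big)+\ell_j^\pm(w_1,\dots,w_{j-1}),\qquad j=1,\dots,k, \tag{8}
$$
$$
f\ge\ell_0(w_1,\dots,w_k). \tag{9}
$$
Moreover, $|\beta_j|<3\delta$ for $j<k$. If $k\ge1$, then $0<\beta_k\le\frac12$ and the coefficient of $w_k$ in $\ell_0$ is negative. For fixed $p$, all these data have encoding length polynomial in that of $R$ and $f$.

*Proof.* We choose the coordinates one at a time. Let $R_j=R\cap\{w_1=\dots=w_j=0\}$, with $R_0=R$. If $f\ge0$ on $R_j$, which may be empty, we stop and set $k=j$. By (4), this happens at $j=p$ at the latest.

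Suppose that the minimum of $f$ on $R_{j-1}$ is $-g_j<0$, attained at $z^*$. Let $U$ be the projection of $R_{j-1}\cap\{f\le-g_j/2\}$ on $(w_j,\dots,w_p)$. By (4), $KU$ has no integer point. By Lemma III.3, after a unimodular change of these coordinates, $w_j$ varies by at most $p^{5/2}/K\le\delta$ on $U$. After an integer translation, the value $\beta_j$ of $w_j$ at $z^*$ satisfies $|\beta_j|\le\frac12$.

We claim that
$$
f\ge g_j\Big(\frac{|w_j-\beta_j|}{2\delta}-\frac32\Big)\quad\text{on }R_{j-1}. \tag{10}
$$
Take $z\in R_{j-1}$, and let $D$ be the value of $|w_j-\beta_j|$ at $z$. If $D\le\delta$, then (10) follows from $f\ge-g_j$. If $D>\delta$, then for each $\theta\in(\delta/D,1]$ the point $z^*+\theta(z-z^*)$ does not project into $U$. Hence $\theta(f(z)+g_j)>g_j/2$. Letting $\theta$ tend to $\delta/D$ proves (10).

By LP duality, each of the two linear inequalities in (10) becomes valid on $R$ once a suitable linear form in $w_1,\dots,w_{j-1}$ is added. This gives (8). The $g_j$ are nonincreasing because the sets $R_j$ are nested. For $j<k$, some point of $R_j$ has $f<0$, so (10) gives $|\beta_j|<3\delta$.

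If $R_k$ is nonempty, (9) also follows from LP duality. If it is empty, Farkas' lemma gives a linear form $e(w_1,\dots,w_k)$ with $e\ge1$ on $R$, and we take $\ell_0=-g_1e$. For $k\ge1$, evaluate (9) at the minimizer of $f$ on $R_{k-1}$. This shows that $\beta_k$ and the coefficient of $w_k$ have a negative product. Replacing $w_k$ by $-w_k$ if needed gives the stated signs.

Each of the at most $p$ stages increases the encoding length polynomially. This follows from Lemma III.3 and the standard bounds for basic solutions of LPs and for Hermite normal forms [21]. ∎

### B. Elimination of the integer variables

We now remove $w_k,\dots,w_1$ from the right-hand side of (9), in this order. The sections $R_j$ need not be faces of $R$, so a cut on $R_j$ does not automatically extend to $R$. The next lemma overcomes this by adjusting the coefficients of the earlier variables modulo a prescribed number.

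**Lemma V.2 (Adjustment).** Fix $j\le k$ and rescale $f$ so that $g_j=1$. Let $|a|\le8$, let $0<\tau\le16$, and let $\lambda$ be a linear form in $w_1,\dots,w_{j-1}$. There is a linear form $\lambda'$ in the same variables such that $(\lambda-\lambda')/\tau$ has integer coefficients and
$$
f\ge a(w_j-\beta_j)-3+\lambda'. \tag{11}
$$
Inequality (11) is a convex combination of the inequalities (8), with its constant term possibly lowered.

*Proof.* For $i<j$, give total weight $1/(2pg_i)\le1/(2p)$ to the two inequalities (8) with index $i$. Give the remaining weight, which is at least $\frac12$, to the two with index $j$.

Since $|a|\le1/(4\delta)$, the latter weight can be divided between the two signs so that it contributes $a(w_j-\beta_j)$, a constant at least $-\frac32$, and a form in the earlier variables. Since $|\beta_i|<3\delta$, each index $i<j$ contributes a constant at least $-3/(2p)$, however its weight is divided. These constants sum to at least $-3$.

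As the weight of index $i<j$ moves from one sign to the other, the coefficient of $w_i$ sweeps an interval of length $1/(2p\delta)=16$. The coefficients of $w_{i+1},\dots,w_j$ do not change. Taking $i=j-1,\dots,1$ in turn, we can therefore give each coefficient the required value modulo $\tau$. ∎

**Lemma V.3 (Elimination).** Let $k\ge1$, and let $\Gamma$ be the largest absolute value of a coefficient of $w$ on the right-hand sides of (8) and (9). Then $f\ge0$ has a derivation with at most
$$
p\big(2+\log_2\max\{1,\Gamma/g_k\}\big)
$$
cuts. Starting from (9), each cut is obtained from the previous one and one inequality of the form (11).

*Proof.* At stage $j=k,\dots,1$, rescale so that $g_j=1$, and write the current inequality as
$$
f\ge-Gw_j+\lambda(w_1,\dots,w_{j-1}). \tag{12}
$$
We may assume that $G\ge0$ and $-3\delta\le\beta_j\le\frac12$. For $j=k$ this is part of Lemma V.1. For $j<k$ we replace $w_j$ by $-w_j$ if needed.

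*Halving step, used while $G>9$.* Let $a\in[0,8)$ be the remainder of $G$ modulo $8$. Apply Lemma V.2 with slope $-a$ and $\tau=8$. Since $a\beta_j\ge-24\delta\ge-1$, we obtain
$$
f\ge\ell-4,\qquad\text{where }\ell=-aw_j+\lambda'.
$$
Inequality (12) reads $f\ge\ell+8\varphi$, where $\varphi$ is a linear form with integer coefficients. If $\varphi\ge0$, then $f\ge\ell+8\varphi\ge\ell+4\varphi$. If $\varphi\le-1$, then $f\ge\ell-4\ge\ell+4\varphi$. Thus
$$
f\ge\ell+4\varphi
$$
is a split cut. It has the form (12), with $(G+a)/2$ in place of $G$. Each such step at least halves $G-8$, so at most $\lceil\log_2G\rceil$ steps are made.

*Removal step, used once $G\le9$.* Apply Lemma V.2 with slope $6$ and $\tau=G+6$. Since $\beta_j\le\frac12$, we obtain
$$
f\ge6(w_j-1)+\lambda',\qquad\text{where }\lambda'=\lambda+(G+6)\mu
$$
and $\mu$ is a linear form in $w_1,\dots,w_{j-1}$ with integer coefficients. Put $\varphi=w_j+\mu$ and $\lambda''=\lambda+G\mu$. Then (12) and the last inequality read
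$$
f\ge\lambda''-G\varphi,\qquad f\ge\lambda''+6(\varphi-1).
$$
Hence $f\ge\lambda''$ is a split cut for $\{\varphi\le0\}\cup\{\varphi\ge1\}$. Its right-hand side does not involve $w_j$, which completes stage $j$. After stage $1$ we have $f\ge0$.

In both steps, the linear part of the new right-hand side is a convex combination of the linear parts of the two old ones. Before rescaling, no coefficient therefore ever exceeds $\Gamma$ in absolute value. So $G\le\Gamma/g_j\le\Gamma/g_k$ at the start of each stage, and the bound follows. ∎

**Theorem V.4 (Short derivations).** Let $P$ be a nonempty rational polyhedron, bounded or not, and let $Q$ be obtained from $E_K$ with $K=2^\kappa\ge32p^{7/2}$. Let $f\ge0$ be any rational inequality valid for $S$, or let $f=-1$ if $S$ is empty. Then $f\ge0$ has a derivation on $Q$ during which at most $p\kappa+2$ cuts are stored at a time. For fixed $p$ and $K$, the number of cuts is polynomial in the encoding length of $P$ and $f$, with no restriction on $d_R$.

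*Proof.* If $S\ne\emptyset$, then $\operatorname{conv}(S)$ is a rational polyhedron with the same recession cone as $P$, by Meyer's theorem [21]. So $f$ is bounded below on $P$ in all cases.

Fix $\bar s\in\{0,1\}^{p\kappa}$, with associated residue $r$. Apply Lemma V.1 to $P$ in the coordinates $\tilde w=(x-r)/K$ and $y$. On $Q$, the function $\sigma=\|s-\bar s\|_1$ is affine, and (3) gives $\|\tilde w-w\|_1\le\sigma$. Hence, for a large constant $C$, inequalities (8) and (9) hold on all of $Q$ when written with the integer variables $w$ and with $f+C\sigma$ in place of $f$. We choose one $C$ for all $\bar s$.

Lemmas V.2 and V.3 use nothing about $f$ beyond (8), (9) and the conditions on their coefficients. They thus give a derivation on $Q$ of
$$
f+C\|s-\bar s\|_1\ge0.
$$
If $k=0$, this inequality is (9) itself.

We merge these $K^p$ inequalities along a binary tree. Let $\sigma'$ be the $\ell_1$ distance of $(s_1,\dots,s_{i-1})$ from a given binary vector. From
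$$
f+C(\sigma'+s_i)\ge0\qquad\text{and}\qquad f+C(\sigma'+1-s_i)\ge0,
$$
the disjunction $\{s_i\le0\}\cup\{s_i\ge1\}$ yields $f+C\sigma'\ge0$. At the root we obtain $f\ge0$.

A depth-first traversal stores at most one waiting cut for each of the $p\kappa$ levels, together with the current cut and its successor. Finally, for fixed $p$, Lemma V.1 bounds $\log_2(\Gamma/g_k)$ by a polynomial, and the length bound follows from Lemma V.3. ∎

Applying the theorem to a finite description of $\operatorname{conv}(S)$ shows that finitely many split closures give the mixed integer hull of every rational polyhedron. The smallest admissible $K$ has $p\kappa=O(p\log p)$.

## VI. Optimality of the Encoding

Call a simplex of dimension at least one *hollow* if its relative interior contains no integer point. An encoding with $N$ integer variables divides $X_M$ into at most $2^N$ classes according to the parity of $u$. We show that exactness forbids hollow simplices within a class, and that this forces the classes to be small.

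**Lemma VI.1 (Parity obstruction).** Let $x^0,\dots,x^j\in X_M$ be the vertices of a hollow simplex. Suppose that an encoding $E$ contains points $(x^i,u^i,v^i)$ whose vectors $u^i$ are integer and congruent to one another modulo $2$. Then $E$ is not exact, even for rational polytopes with $d_R=1$.

*Proof.* Let $\bar x$ be the barycenter of the simplex, and let
$$
P=\operatorname{conv}\{(x^0,0),\dots,(x^j,0),(\bar x,-1)\}.
$$
Points of $P$ with $y<0$ project into the relative interior of the simplex, so $y\ge0$ is valid for $S$.

Let $\zeta^i=(x^i,0,u^i,v^i)$. These points belong to every split closure of $Q$. Let $\zeta(h)$ be their barycenter with the $y$ coordinate replaced by $-h$. Since $E$ is convex, $\zeta(1)\in Q$.

It suffices to prove the following claim: if a convex set $C$ contains all $\zeta^i$ and $\zeta(h)$, then $\operatorname{SC}(C)$ contains $\zeta(h')$, where $h'=h/(2j+2)$. Indeed, every $\operatorname{SC}^k(Q)$ then has a point with $y<0$.

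Fix a split disjunction $\varphi$. We look for a convex combination $\xi=\sum_i\mu_i\zeta^i$ such that $\zeta'=\frac12(\zeta(h)+\xi)$ satisfies the disjunction. If $\varphi(\zeta(h))\notin(0,1)$, take $\xi=\zeta(0)$. Otherwise the integers $\varphi(\zeta^i)$ are not all equal. They have the same parity, so one of them is at least $2$ or at most $-1$, and we take that $\zeta^i$ as $\xi$. In either case,
$$
\zeta(h')=\frac1{j+1}\,\zeta'+\sum_{i=0}^j\frac{1-\mu_i}{j+1}\,\zeta^i \tag{13}
$$
is a convex combination of points of $C$ that satisfy the disjunction. ∎

**Lemma VI.2 (Sets without hollow simplices).** Let $m\ge2$. If $A\subset\{0,\dots,m-1\}^p$ contains the vertex set of no hollow simplex, then
$$
|A|\le2pm^2\,16^m.
$$

*Proof.* For an integer $k$ with $1\le k<m$, let $\alpha(k)$ be the largest number of points of $A$ in a coset of $k\mathbb Z^p$. We prove that
$$
\alpha(k)\le B+\sum_{q\text{ prime},\ kq<m}q^{k}\,\alpha(kq),\qquad\text{where }B=2pm^24^m. \tag{14}
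$$

Take the points of $A$ in a fullest coset, translate one of them to the origin, and divide by $k$. Call the resulting set $A'$. On $A'$, each coordinate lies in an interval of $\rho=\lceil m/k\rceil$ consecutive integers that contains $0$. Note that $\rho^k\le2^{(\rho-1)k}\le2^m$.

Choose a maximal primitive family $\xi_1,\dots,\xi_i$ in $A'$, possibly empty, and let $\Lambda$ be the lattice it generates. We claim that $i<k$. Otherwise $A$ contains the vertices of an integer translate of
$$
\operatorname{conv}\{0,k\xi_1,\dots,k\xi_k\}.
$$
By primitivity, the barycentric coordinates of an integer point of this simplex are multiples of $1/k$. There are $k+1$ of them and they sum to one, so one is zero. The simplex would thus be hollow.

By maximality, no $\xi\in A'$ has a primitive image in $\mathbb Z^p/\Lambda$. Hence each $\xi\in A'$ lies in $\Lambda+q\mathbb Z^p$ for some prime $q$.

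*Primes $q<\rho$.* These satisfy $kq<m$. The set $\Lambda+q\mathbb Z^p$ consists of $q^i\le q^k$ cosets of $q\mathbb Z^p$, and each contains at most $\alpha(kq)$ points of $A'$. This accounts for the sum in (14).

*Primes $q\ge\rho$.* A point of $A'$ is now determined by its residue modulo $q$. The residues of $\Lambda$ form an $i$-dimensional subspace over the field with $q$ elements, so they are determined by $i$ suitable coordinates. Each such prime thus accounts for at most $\rho^i\le2^m$ points.

It remains to bound the number of these primes that are needed. One suffices for the points in $\Lambda$. Fix $i$ rows on which the matrix $(\xi_1,\dots,\xi_i)$ is nonsingular. A point $\xi\in A'\setminus\Lambda$ lies outside the span of $\Lambda$, by primitivity. So these rows and one further row give a nonzero minor $\Delta$ of $(\xi_1,\dots,\xi_i,\xi)$. If $\xi\in\Lambda+q\mathbb Z^p$, then $q$ divides $\Delta$.

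The minor depends only on the further row and on $i+1$ entries of $\xi$, so it takes at most $p\rho^{i+1}\le p2^m$ values. Also
$$
|\Delta|\le(k\rho)^k\le(2m)^m\le2^{m^2},
$$
so each value has at most $m^2$ prime factors. The large primes therefore account for at most $(1+pm^22^m)2^m\le B$ points. This proves (14).

Now iterate (14), starting from $\alpha(1)=|A|$. We obtain $B$ times a sum over chains $1=k_0<k_1<\dots<k_r<m$ with prime ratios $q_l=k_l/k_{l-1}$. Since $q\le2^{q-1}$, the term of a chain is
$$
\prod_{l=1}^r q_l^{\,k_{l-1}}\le\prod_{l=1}^r2^{\,k_l-k_{l-1}}\le2^m.
$$
There are at most $2^m$ chains, so $|A|\le4^mB$. ∎

We can now prove the main result.

**Theorem VI.3 (Size of exact encodings).** Let $p\ge2$, $2\le M\le\infty$ and $m=\min\{M,p\}$. The least number $N^\star$ of integer variables in an exact encoding of $X_M$ satisfies
$$
p\log_2m-4m-\log_2(2pm^2)\ \le\ N^\star\ \le\ p\log_2m+2p.
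$$
In particular, $N^\star=p\log_2p+O(p)$ for all $M\ge p$, including $M=\infty$.

*Proof.* If $M\le p$, use the full binary expansion together with the bounds $x\le M-1$. It has $p\lceil\log_2M\rceil$ binary variables and is exact by Lemma III.2 ii) with $k=0$.

If $M>p$, use $E_K$ with $\kappa=\lceil\log_2(p+1)\rceil\le\log_2p+1$, adding the bounds on $x$ when $M$ is finite. It has $p(\kappa+1)$ integer variables and is exact by Theorem IV.2.

For the lower bound, consider an exact encoding with $N$ integer variables. For each $x\in\{0,\dots,m-1\}^p$, choose a point $(x,u,v)\in E$ with integer $u$, and classify $x$ by the residue of $u$ modulo $2$. By Lemma VI.1, no class contains the vertex set of a hollow simplex. Lemma VI.2 then gives
$$
m^p\le2^N\cdot2pm^2\,16^m,
$$
and we take logarithms. ∎

**Remark VI.4 (Stronger cuts).** The order $p\log p$ is still necessary for $M\ge p$ if each cut may use a fixed number $t$ of split disjunctions at once, as in [12]. To see this, replace the modulus $2$ in Lemma VI.1 by $q=2t^2+1$.

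Given $\varphi_1,\dots,\varphi_t$, choose for each $l$ a segment between two points $\zeta^i$ along which $\varphi_l$ changes by at least $q$. This is possible unless $\varphi_l$ is constant on the $\zeta^i$. In that case its disjunction holds at all the points considered, and any segment will do. Let $\xi$ be the average of $t$ independent uniform points, one on each segment.

The point $\zeta'=\frac12(\zeta(h)+\xi)$ violates a given disjunction with probability at most $2t/q<1/t$. So some choice of $\xi$ satisfies all of them, and (13) applies. The count becomes $m^p\le q^N\cdot2pm^216^m$, which gives
$$
N\ge\frac{p\log_2p-O(p)}{\log_2(2t^2+1)}.
$$

## VII. Conclusion

Cuts of Gomory's type can solve every MILP exactly, without an integer optimal cost, once the $O(\log p)$ least significant bits of each integer variable are made explicit. The reformulation needs no knowledge of the constraints, the cost or the range of the variables, and its size is optimal up to an additive $O(p)$. A reformulation larger by a constant factor admits derivations that use little memory and have polynomial length for fixed $p$. It remains open whether a local rule as simple as that of [1] can select such cuts during an asynchronous execution.

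## Appendix: Proofs of the Known Facts

*Proof of Lemma III.2.* i) The sets $C_k=\operatorname{SC}^k(C)$ are nested, compact and convex. Let $z$ be an extreme point of their intersection $C_\infty$, and suppose that $\beta<u_i<\beta+1$ at $z$ for some integer $\beta$. For every $k$, the point $z$ lies between a point of $C_k$ with $u_i\le\beta$ and one with $u_i\ge\beta+1$. Passing to a subsequence, $z$ lies between two such points of $C_\infty$, a contradiction.

Thus all extreme points of $C_\infty$ have integer $u$, and the inequality holds strictly on $C_\infty$. By compactness, it holds on some $C_k$.

ii) If a convex combination of points of $C$ has $s_i\in\{0,1\}$, then all points with positive weight have that same value of $s_i$. This has two consequences. First,
$$
\operatorname{SC}^k(C)\cap\{s=\bar s\}=\operatorname{SC}^k(C\cap\{s=\bar s\}).
$$
Second, using the disjunctions on $s_1,\dots,s_\nu$ in turn, each point of $\operatorname{SC}^{k+\nu}(C)$ is a convex combination of points of $\operatorname{SC}^k(C)$ with binary $s$. The inequality holds at all these points. ∎

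*Proof of Lemma III.3.* For full-dimensional polytopes, the width bound is the flatness theorem [22, Sec. VII.8]. Such a polytope contains a ball of radius $2^{-\operatorname{poly}(j,L)}$, which bounds the length of $\pi$. For a polytope of lower dimension, take a primitive normal to its affine hull.

In general, let $V$ be the span of the recession cone of $U$. If $U+V$ contained an integer point, then so would $U$: add a large multiple of an integer vector in the relative interior of the cone. Hence the image of $U$ modulo $V$ is a polytope with no point of the quotient lattice, and the previous cases apply. The quotient map has polynomial encoding length [21]. ∎
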